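# Shortening the Bridge: Simple Proofs for Self-Predictive RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-prediction is a standard way to learn state and history representations in reinforcement learning (RL). Its end-to-end use rests on a theorem of Ni et al. (2024): an encoder that predicts its next latent state and represents the optimal value also represents the expected reward. We prove this theorem by three substitutions, on an arbitrary measurable latent space. Adding a triangle inequality gives the converse for finite and infinite horizons together, replacing two cited dynamic programming theorems. We also prove their stop-gradient theorem by stretching one latent direction, without computing a gradient. The ingredients are classical, and for the reward theorem taken alone the gain is in economy rather than a new idea.

## 1 Introduction

An RL agent that faces long histories or large observations has to compress them. A popular approach trains an encoder to predict its own next output (Gelada et al., 2019; Schwarzer et al., 2021). A constant encoder solves this task perfectly. The theory must therefore explain **what** such an encoder retains and **why** training does not make it constant.

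Ni et al. (2024) answer with three theorems, whose numbering we keep. Theorem 1 orders the common abstractions. Theorem 2, which they single out and on which their algorithm is based, recovers the reward from value learning and self-prediction. We regard it as their main theorem. Theorem 3 shows that stop-gradients prevent collapse in linear models.

We prove all three from the definitions. Theorems 1 and 2 come from one fact: the Bellman backup preserves functions of the latent state (Sec. 3). Theorem 3 comes from another: an optimal predictor gains nothing from a change of latent coordinates (Sec. 4). The proofs are in Appendices A and B and rely on no result from the cited papers. Appendix C credits the ideas they use.

## 2 Background

**MDPs and POMDPs.** At step $t$, an agent with history $h$ takes an action $a\in\mathcal A$. It receives a reward with mean $\bar r(h,a)$ and an observation $o'$, giving the next history $h'=(h,a,o')$. In an MDP, states replace histories. The horizon is $T\le\infty$ and the discount is $\gamma\in[0,1]$, with $\gamma<1$ if $T=\infty$. Define the **backup**

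$$
(Bf)(h,a):=\gamma\,\mathbb E\Big[\sup_{a'}f(h',a')\,\Big|\,h,a\Big].
$$

The optimal value is real-valued and satisfies the Bellman equation, in which the expectation is finite:

$$
Q^*-BQ^*=\bar r. \tag{1}
$$

**Encoders and their conditions.** An encoder $\phi$ maps histories to a latent space $\mathcal Z$. For $q:\mathcal Z\times\mathcal A\to\mathbb R$, write $(q\circ\phi)(h,a):=q(\phi(h),a)$. We call functions of this form **latent**. Four conditions are used.

- **RP** (reward prediction): $\bar r$ is latent.
- **ZP** (next latent prediction): for some kernel $P_z$, the law of $\phi(h')$ given any $(h,a)$ is $P_z(\cdot\mid\phi(h),a)$.
- **OP** (next observation prediction): for some kernel $P_o$, the law of $o'$ given any $(h,a)$ is $P_o(\cdot\mid\phi(h),a)$.
- **Rec** (recurrence): $\phi(h')=\psi(\phi(h),a,o')$ for some map $\psi$.

A latent model $P_z$ has its own backup,

$$
(B_zq)(z,a):=\gamma\,\mathbb E_{z'\sim P_z(\cdot\mid z,a)}\Big[\sup_{a'}q(z',a')\Big].
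$$

**Conventions.** All maps are measurable. If $T<\infty$, the step $t$ is appended to the latent state, so latent functions may depend on it. Both backups are zero at $t=T$. For arbitrary arguments, we also set a backup to zero where its integrand is not integrable.

Theorem 1 and Proposition 1 use two more conventions. First, $\mathcal Z$ or $\mathcal A$ is countable, which makes $\sup_a q(\cdot,a)$ measurable for every $q$. (Ni et al. take $\mathcal Z$ discrete in their proofs.) Second, $Q^*$ is bounded if $T=\infty$, as in the usual bounded-reward setting. Theorem 2 needs neither.

**Abstractions.** An encoder is of type

1. $\phi_O$ if it satisfies RP, OP and Rec;
2. $\phi_L$ if it satisfies RP and ZP;
3. $\phi_{Q^*}$ if histories with the same latent state have the same $Q^*(h,\cdot)$;
4. $\phi_{\pi^*}$ if such histories have the same optimal action, with ties broken by a fixed rule.

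**Theorem 1 (Hierarchy of abstractions; Ni et al., Theorems 1 and 4).** *For every encoder, $\phi_O\Rightarrow\phi_L\Rightarrow\phi_{Q^*}\Rightarrow\phi_{\pi^*}$. The first two implications cannot be reversed.*

## 3 A Common View on Rewards and Values

### 3.1 One Identity for Both Directions

Under ZP, the real next latent state $\phi(h')$ is a sample from the latent model. The two backups therefore average the same function against the same law:

$$
(B_zq)\circ\phi=B(q\circ\phi). \tag{2}
$$

Substituting this into (1) gives the main theorem.

**Theorem 2 (Values and self-prediction determine rewards; Ni et al., Theorem 2).** *Let $\phi$ satisfy ZP, and let $\mathcal Q\circ\phi=Q^*$. Then $\mathcal R_z:=\mathcal Q-B_z\mathcal Q$ satisfies $\mathcal R_z\circ\phi=\bar r$. In particular, RP holds.*

The converse is the substantial step of Theorem 1. To treat both directions together, we measure how far a function is from being latent. Let $\|f\|_{\ge t}$ be the supremum of $|f(h,a)|$ over all actions and all histories at step $t$ or later, with value zero for $t>T$. Put

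$$
\operatorname{dist}_t(f):=\inf_q\|f-q\circ\phi\|_{\ge t}\in[0,\infty].
$$

**Proposition 1 (Rewards and values are comparably far from latent).** *Under ZP, for every step $t$,*

$$
\begin{aligned}
\operatorname{dist}_t(\bar r)&\le \operatorname{dist}_t(Q^*)+\gamma\operatorname{dist}_{t+1}(Q^*),\\
\operatorname{dist}_t(Q^*)&\le \operatorname{dist}_t(\bar r)+\gamma\operatorname{dist}_{t+1}(Q^*).
\end{aligned}\tag{3}
$$

*For $T=\infty$ this gives the following bounds, and both constants are sharp:*

$$
(1-\gamma)\operatorname{dist}_1(Q^*)\le\operatorname{dist}_1(\bar r)\le(1+\gamma)\operatorname{dist}_1(Q^*).
$$

Ni et al. also have an approximate version of Theorem 2. Appendix A.3 proves it with the same constants.

### 3.2 Which Steps Do Prior Proofs Need?

Table 1 compares the arguments. The largest saving is in Theorem 1, where we never construct or solve a latent control problem.

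**Table 1: What each proof uses.**

| Result | Ni et al. (2024) | This work |
|---|---|---|
| Theorem 1 | A latent dynamic program, with separate cited theorems for the two horizons (Subramanian et al., 2022, Theorems 5 and 25) | Identity (2) and a triangle inequality, for both horizons |
| Theorem 2 | An abstract MDP, and an exchange of integrals through a Dirac delta | Three substitutions |
| Theorem 3 | Closed forms of the encoder and predictor gradients | One scalar derivative |

## 4 On Stop-Gradients and Collapse

### 4.1 Why Is the Gram Matrix Conserved?

Let $x,x'\in\mathbb R^n$ collect the last $k$ observations and actions of $h$ and $h'$. The encoder is now $z=\phi^\top x$ for a matrix $\phi\in\mathbb R^{n\times d}$. Actions are vectors, and $(x,a,x')$ has finite second moments. The loss is

$$
L(\phi,\theta_z,\theta_a):=\mathbb E\,\big\|\theta_z^\top\phi^\top x+\theta_a^\top a-\bar\phi^\top x'\big\|_2^2 .
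$$

The target $\bar\phi$ may vary arbitrarily with training time $s$, but it is held fixed when $L$ is differentiated. This covers detached targets and moving averages.

**Theorem 3 (Stop-gradients conserve the Gram matrix; Ni et al., Theorem 3).** *Suppose that $\dot\phi=-\nabla_\phi L$ and $\nabla_{\theta_z}L=0$ at every training time. Then $\phi^\top\phi$ is constant, and so is the rank of $\phi$.*

The predictor can imitate any stretch of a latent direction. Since the predictor is stationary, stretching does not change the loss to first order, and the encoder has no reason to do it.

### 4.2 Does the Argument Need Linearity?

The argument needs only a predictor that can imitate a change of latent coordinates. A predictor that can imitate every such change conserves the whole latent distribution.

Fix a distribution $\mu$ of histories. For an encoder $f\in L^2(\mu;\mathbb R^d)$ and a measurable predictor $g$, let

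$$
L_s(f,g):=\mathbb E\,\ell\big(g(f(h),a),\,y_s\big).
$$

Here $\ell\ge0$ is any loss, and $y_s$ is a stop-gradient target. We call a differentiable curve $f_s$ in $L^2(\mu;\mathbb R^d)$ a **gradient flow** with predictors $g_s$ if, for every $s$ and every bounded $w$,

$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}L_s(f_s+\varepsilon w,g_s)=-\mathbb E\langle\dot f_s(h),w(h)\rangle. \tag{4}
$$

**Proposition 2 (Unrestricted predictors conserve the latent distribution).** *Along a gradient flow in which each $g_s$ minimizes $L_s(f_s,\cdot)$ over all measurable predictors, the law of $f_s(h)$ under $\mu$ is constant.*

## 5 Discussion

**Limitations.** The published proof of Theorem 2 is already short, and ours shares its idea of solving the Bellman equation for the reward. We reduce it to one use each of ZP, value matching and the Bellman equation, but we have no different mechanism for that implication alone. The changes of method are in its converse and in Theorem 3. Proposition 2 assumes that the flow exists, and it concerns gradients in function space rather than in network weights.

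**Conclusion.** Under self-prediction, the backup preserves latent functions, so rewards are latent exactly when optimal values are. Under stop-gradients, the encoder's velocity is orthogonal to the coordinate changes that its optimal predictor can imitate. These two facts give the three theorems.

# Appendix

## A Proofs on Rewards and Values

### A.1 The Main Theorem

**Proof of Theorem 2.** By ZP in the form (2), then $\mathcal Q\circ\phi=Q^*$, then the Bellman equation (1),

$$
\mathcal R_z\circ\phi\;=\;\mathcal Q\circ\phi-B(\mathcal Q\circ\phi)\;=\;Q^*-BQ^*\;=\;\bar r.\qquad\blacksquare
$$

### A.2 The Converse and the Hierarchy

**Proof of Proposition 1.** For every $q$, the function $B(q\circ\phi)$ is latent by (2). Suprema and expectations do not increase uniform distances. Hence

$$
\operatorname{dist}_t(BQ^*)\le\|BQ^*-B(q\circ\phi)\|_{\ge t}\le\gamma\,\|Q^*-q\circ\phi\|_{\ge t+1}.
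$$

Taking the infimum over $q$ and using (1),

$$
\operatorname{dist}_t(Q^*-\bar r)\le\gamma\operatorname{dist}_{t+1}(Q^*).
$$

Latent functions form a vector space, so $\operatorname{dist}_t$ is subadditive and unchanged by a sign flip. This gives both lines of (3). The discounted bounds follow from $\operatorname{dist}_2\le\operatorname{dist}_1$.

For sharpness, take one action, observations $o\in\{-1,1\}$ with a uniform start, reward $o$, and a constant encoder. Then $\operatorname{dist}_1(\bar r)=1$. If $o'=o$, then $Q^*=o/(1-\gamma)$, which attains the lower bound. If $o'=-o$, then $Q^*=o/(1+\gamma)$, which attains the upper bound. $\blacksquare$

**Proof of Theorem 1.**

*$\phi_O\Rightarrow\phi_L$.* Let $P_z(\cdot\mid z,a)$ be the law of $\psi(z,a,o')$ for $o'\sim P_o(\cdot\mid z,a)$. By OP and Rec, this kernel satisfies ZP.

*$\phi_L\Rightarrow\phi_{Q^*}$.* RP gives $\operatorname{dist}_t(\bar r)=0$ for all $t$. Thus (3) gives

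$$
\operatorname{dist}_1(Q^*)\le\gamma^m\operatorname{dist}_{m+1}(Q^*).
$$

If $T<\infty$, the right side is zero at $m=T$. Otherwise it tends to zero as $m\to\infty$. So $Q^*$ is a uniform limit of latent functions, and it agrees on histories with the same latent state.

*$\phi_{Q^*}\Rightarrow\phi_{\pi^*}$.* Equal functions of the action have the same maximizers.

*Failure of the converses.* Take one action, zero rewards, and $o'=o+1\bmod 3$ with a uniform start. The constant encoder is of type $\phi_L$ but violates OP. The encoder $\mathbf 1\{o=0\}$ is of type $\phi_{Q^*}$, since $Q^*=0$. It violates ZP, because it merges observations $1$ and $2$ but separates their successors. Both encoders satisfy Rec. $\blacksquare$

*Remark.* We do not use the implication from ZP to Rec in Proposition 6 of Ni et al., which fails in general. Let the observations be independent fair bits, and let $\phi(h_t)=o_{t-1}\oplus o_t$ with $o_0=0$. The next latent state is always a fair bit, so ZP holds. The histories $(0,0)$ and $(1,1)$ share a latent state, but their extensions by $o'=0$ do not, so Rec fails.

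### A.3 The Approximate Version

For a function class $\mathcal F$, define

$$
D_{\mathcal F}(\nu,\nu'):=\sup_{u\in\mathcal F}|\mathbb E_\nu u-\mathbb E_{\nu'}u|,\qquad
\rho_{\mathcal F}(V):=\inf\{\rho>0:V/\rho\in\mathcal F\}.
$$

Write $\mathcal V_t$ for $\sup_a\mathcal Q(\cdot,a)$ at step $t$, and suppose $\rho_{\mathcal F}(\mathcal V_t)<\infty$.

**Proposition 3 (Approximate reward recovery; Ni et al., Theorem 5).** *Suppose that, for every step $t$ and every $(h,a)$ at that step:*

- *$|Q^*(h,a)-\mathcal Q(\phi(h),a)|\le\alpha_t$;*
- *if $t<T$, the law of $\phi(h')$ is within $\delta_t$ of $P_z(\cdot\mid\phi(h),a)$ in $D_{\mathcal F}$.*

*Then $\mathcal R_z=\mathcal Q-B_z\mathcal Q$ satisfies, at step $t<T$,*

$$
|\bar r-\mathcal R_z\circ\phi|\le\alpha_t+\gamma\alpha_{t+1}+\gamma\rho_{\mathcal F}(\mathcal V_{t+1})\,\delta_t .
$$

*At $t=T$ the bound is $\alpha_T$.*

**Proof.** We keep the errors in the substitutions of Appendix A.1. By (1),

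$$
\bar r-\mathcal R_z\circ\phi=\big[Q^*-\mathcal Q\circ\phi\big]-\big[BQ^*-B(\mathcal Q\circ\phi)\big]-\big[B(\mathcal Q\circ\phi)-(B_z\mathcal Q)\circ\phi\big].
$$

The first two brackets are at most $\alpha_t$ and $\gamma\alpha_{t+1}$ in absolute value. The third is $\gamma$ times the difference between the means of $\mathcal V_{t+1}$ under the two laws. Its absolute value is at most $\gamma\rho\delta_t$ whenever $\mathcal V_{t+1}/\rho\in\mathcal F$. Take the infimum over $\rho$. At $t=T$, only the first bracket remains. $\blacksquare$

## B Proofs on Stop-Gradients

**Proof of Theorem 3.** Fix a training time and a vector $v\in\mathbb R^d$. Let $M_\varepsilon=I+\varepsilon vv^\top$. Since $(\phi M_\varepsilon)\theta_z=\phi(M_\varepsilon\theta_z)$ and the target is fixed,

$$
L(\phi M_\varepsilon,\theta_z,\theta_a)=L(\phi,M_\varepsilon\theta_z,\theta_a).
$$

Differentiate at $\varepsilon=0$. The right side gives zero because $\theta_z$ is stationary. Therefore

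$$
0=\langle\nabla_\phi L,\ \phi vv^\top\rangle=-\langle\dot\phi v,\ \phi v\rangle=-\frac12\frac{d}{ds}\|\phi v\|_2^2. \tag{5}
$$

So $v^\top\phi^\top\phi\,v$ is constant for every $v$. A symmetric matrix is determined by its quadratic form, so $\phi^\top\phi$ is constant. Its rank is that of $\phi$. $\blacksquare$

*Remark.* The first equality in (5) also covers finite steps. With $G=\nabla_\phi L$ and a stationary predictor, it gives

$$
\|(\phi-\eta G)v\|_2^2=\|\phi v\|_2^2+\eta^2\|Gv\|_2^2 .
$$

No step size $\eta$ can lower the rank, although the conditioning may worsen.

**Proof of Proposition 2.** Let $u:\mathbb R^d\to\mathbb R$ be smooth and compactly supported. Put $g^\varepsilon(z,a):=g_s(z+\varepsilon\nabla u(z),a)$. Since $g_s$ is optimal,

$$
L_s\big(f_s+\varepsilon\nabla u(f_s),\,g_s\big)=L_s(f_s,g^\varepsilon)\ge L_s(f_s,g_s).
$$

The left side is minimized at $\varepsilon=0$. By (4),

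$$
0=\mathbb E\langle\dot f_s,\nabla u(f_s)\rangle=\frac{d}{ds}\,\mathbb E\,u(f_s).
$$

The last equality holds because $u$ has a bounded Hessian: over a time increment $\delta$, the expected Taylor remainder is $O(\|f_{s+\delta}-f_s\|_{L^2}^2)=O(\delta^2)$. Such functions $u$ determine a probability law on $\mathbb R^d$, so the law of $f_s(h)$ is constant. $\blacksquare$

## C Relating the Proofs to Prior Works

**Lumpability and bisimulation: identity (2).** The identity is a controlled form of lumpability (Kemeny and Snell, 1960). It underlies value preservation by bisimulation (Givan et al., 2003; Li et al., 2006) and by information states (Subramanian et al., 2022). Our step from OP and Rec to ZP is the argument of Subramanian et al.

**Bellman completeness: Proposition 1.** The closest result we know is Proposition 20 of Chen and Jiang (2019). It relates approximate bisimulation to approximate closure of piecewise constant functions under the Bellman operator. Showing that an error vanishes because it is at most $\gamma$ times itself is also standard; see Majeed and Hutter (2019). They compare $Q^*$ with the solution of a surrogate MDP. We compare it with the whole space of latent functions, which removes the surrogate and yields both directions.

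**Inverting the Bellman equation: Theorem 2 and Proposition 3.** Reading a reward off a value function is familiar in inverse RL (Garg et al., 2021). Its combination with ZP is due to Ni et al. (2024), as is the three-term split in Proposition 3.

**Gradient computations: Theorem 3.** The conservation law originates with Tang et al. (2023), who also extend it to more general losses. Ni et al. (2024) and Khetarpal et al. (2024) derive action-conditional versions from explicit gradients. The shortest form of that route we know writes $L=F(\phi\theta_z)$, computes $\nabla_\phi L=(\nabla F)\theta_z^\top$ and $\nabla_{\theta_z}L=\phi^\top\nabla F$, and compares the two. This is also brief, but it depends on both formulas. The stretching argument needs neither, which is why it carries over to Proposition 2.

**Symmetry and conservation: Appendix B.** Differentiating an invariance of the loss is the standard source of conservation laws in gradient flow (Kunin et al., 2021; Zhao et al., 2023). Related balance laws appear in Du et al. (2018) and, for non-contrastive learning, in Tian et al. (2021). Our proof of Theorem 3 applies that principle with one layer held stationary. The finite-step remark adapts the Pythagorean observation of Salimans and Kingma (2016). Unrestricted optimal predictors are discussed by Grill et al. (2020), and Klindt et al. (2026) note that an expressive predictor can absorb nonlinear distortions of the encoder. We do not know an earlier statement of Proposition 2.
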